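# A Sharp Creativity Threshold for Training Softmax Models in Input Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models are expected to be factual in some applications and inventive in others. Sinha, Song and Zhou (2023) model this tension by a softmax regression problem in which an $\ell_2$ loss has weight $1-\gamma$ and an entropy reward has weight $\gamma$. They solve it in input sparsity time, assuming squared ridge weights of order $\log^2 n$ and an initial point very close to the optimum.

We show that the entropy term can replace both assumptions. Let $\gamma_*\approx0.4659$ solve $e^{(1-\gamma)/\gamma}=1+1/\gamma$. For every fixed $\gamma>\gamma_*$, we minimize the nonconvex loss globally, to high precision and in input sparsity time, with no ridge and no warm start. For any fixed $0<\gamma<\gamma_*$, such an algorithm would refute the Orthogonal Vectors hypothesis. For every fixed $\gamma>0$, squared ridge weights $1/n$ suffice for input sparsity time, and polynomial time needs no ridge.

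## 1 Introduction

A large language model (LLM) generates each token from a softmax distribution. A tutoring system should concentrate this distribution on the correct answer, while a writing assistant should spread it over many continuations. Sinha, Song and Zhou [SSZ23] call these goals *reality* and *creativity*, and they combine them in one training loss.

**Definition 1.1** ([SSZ23]). Let $A\in\mathbb R^{n\times d}$, $W=\mathrm{diag}(w)$ and $\gamma\in[0,1]$. Let $b\ge\mathbf 0_n$ satisfy $\|b\|_1\le1$. With $f(x):=\exp(Ax)/\langle\exp(Ax),\mathbf 1_n\rangle$, define

$$L(x):=(1-\gamma)\underbrace{\tfrac12\|f(x)-b\|_2^2}_{L_{\exp}}+\gamma\underbrace{\langle f(x),\log f(x)\rangle}_{-L_{\rm ent}}+\underbrace{\tfrac12\|WAx\|_2^2}_{L_{\rm reg}}.$$

Theorem 7.2 of [SSZ23] gives a linearly convergent approximate Newton method that takes $\widetilde O(\mathrm{nnz}(A)+d^\omega)$ time per iteration. It assumes $\|A\|,\|x^*\|_2\le R$ and, for some $l>0$,

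$$w_i^2\ge100(1-\gamma)+100\gamma\log^2n+l/\sigma_{\min}(A)^2,\qquad \|x_0-x^*\|_2\le l\,e^{-\Theta(R^2+\log n)}.$$

That analysis treats entropy as a source of nonconvexity for the ridge to overpower. We ask the opposite question.

> *How much creativity makes training easy without any other help?*

### 1.1 Our Result

Let $\mathcal T:=\mathrm{nnz}(A)+n+d^\omega$ and $\lambda:=\min_iw_i^2$. Let $\gamma_*\approx0.4659$ be the root in $(0,1)$ of $e^{(1-\gamma)/\gamma}=1+1/\gamma$.

**Theorem 1.2** (Informal version of Corollary 7.2 and Theorem 7.4). Fix $\gamma\in(0,1]$. Without a warm start or a norm bound, we can find $\tilde x$ with $L(\tilde x)\le\inf L+\epsilon$ in the following times, each polylogarithmic in $1/\epsilon$.

- Part 1. If $\gamma>\gamma_*$, the time is $\widetilde O(\mathcal T)$ for every $w$, including $w=\mathbf 0_n$. This is impossible for every $\gamma<\gamma_*$, unless the Orthogonal Vectors hypothesis fails.
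- Part 2. If $\lambda\ge1/n$, the time is $\widetilde O(\mathcal T)$. No condition $\lambda\ge n^{-1-\theta}$ with $\theta>0$ suffices for all $\gamma$, unless Clique is fixed-parameter tractable.
- Part 3. For every $w$, the time is polynomial in the input length.

In particular, the evenly balanced model $\gamma=1/2$ needs no regularization. These guarantees concern the value of a nonconvex loss. When $\gamma\ge2/3$, and throughout the regime of [SSZ23], we also prove that the minimizer is unique and that a plain approximate Newton method converges to it from the origin (Theorem 7.3).

**Roadmap.** Section 2 discusses related work, and Section 3 fixes notation. Section 4 rewrites the loss. Section 5 outlines the techniques. Section 6 describes the Hessian. Section 7 states the formal results, and Section 8 concludes.

## 2 Related Work

**Softmax Regression.** The framework of [SSZ23] comes from exponential regression [LSZ23] and softmax regression [DLS23], which is the case $\gamma=0$. These results also need a large ridge and a warm start. We know of no later published improvement for the loss of Definition 1.1.

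**Entropy Regularization.** Entropy gives global linear convergence of softmax policy gradient in the tabular case [MXSS20], and for log-linear policies under a realizability assumption [CSS26]. Those rates depend on the instance and the initialization. Here $A$ is arbitrary, so the best distribution need not be representable.

**Optimization with Few Nonconvex Directions.** Clarkson, Wang and Woodruff [CWW19] locate the outliers of Tukey regression by repeatedly computing leverage scores. Part 3 of our Lemma C.3 is their argument. They also apply polynomial system solvers to the reduced problem. Vavasis [Vav92] exploits a small number of negative eigenvalues in quadratic programming. Our elimination of the convex directions is a form of the classical Lyapunov–Schmidt reduction.

**Fine-Grained Complexity.** Reading a combinatorial answer from the low-order digits of a loss follows [BIS17]. Clique reductions for sparse and robust regression appear in [GV21, PSZ22]. Refutations of ETH, and hence of SETH, were announced in 2026 (see [MIT26]), and we use neither hypothesis. We state our lower bounds as unconditional reductions.

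## 3 Preliminary

**Basic.** Logarithms are natural, $n\ge2$, and $\epsilon,\delta\in(0,0.1)$. As in [SSZ23], $A$ has full column rank, $\omega$ is the matrix multiplication exponent, and real operations (including $\exp$ and $\log$) have unit cost. The letter $C$ denotes constants that depend only on $\gamma$. The notation $\widetilde O$ hides a constant and a power of $\log(n/(\epsilon\delta))$, both depending on $\gamma$.

**Norms.** Let $\Pi:=I_n-\mathbf 1_n\mathbf 1_n^\top/n$, and define
$$Q:=\tfrac1nA^\top\Pi A+A^\top W^2A,\qquad\|x\|_Q^2:=x^\top Qx.$$
The kernel of $Q$ has dimension at most one, and $L$ is constant along it. Any spectral approximation of $Q$ reveals this kernel, and deleting one column of $A$ removes it. We therefore assume $Q\succ0$.

**Tools.** We use two known results.

**Lemma 3.1** ([CLM+15]). Given $X\in\mathbb R^{N\times D}$, a matrix $\widetilde Q$ with $X^\top X\preceq\widetilde Q\preceq2X^\top X$ can be computed with probability $1-\delta$ in time $(\mathrm{nnz}(X)+N+D^\omega)\,\mathrm{polylog}(N/\delta)$.

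**Lemma 3.2** ([Ren92]). Feasibility of $p$ real polynomial inequalities of degree at most $N$ in $m$ variables can be decided with $(pN)^{O(m)}$ arithmetic operations and comparisons, for $N\ge2$.

## 4 A Budget Formulation of Reality and Creativity

For $\gamma>0$, put
$$\beta:=(1-\gamma)/\gamma,\qquad a:=\beta b,\qquad E:=e^\beta-1-\beta,\qquad k:=\lceil12e^\beta\rceil.$$
Then $E<1$ exactly when $\gamma>\gamma_*$. Let $\tau(z):=\log(\frac1n\sum_ie^{z_i})$. For a point $x$, write $y:=Ax-\tau(Ax)\mathbf 1_n$ and $q:=\exp(y)=nf(x)$.

### 4.1 Reality

Expanding the square and using $\sum_i(q_i-1)=0$ gives
$$n\beta(L_{\exp}(x)-L_{\exp}(0))=\Lambda(q):=\frac\beta{2n}\sum_i(q_i-1)^2-\sum_ia_i(q_i-1).$$

### 4.2 Creativity

Let $\phi(t):=te^t-e^t+1$ and $\Phi(z):=\sum_i\phi(z_i)$. Then $n(\log n-L_{\rm ent}(x))=\sum_iq_iy_i=\Phi(y)$.

**Definition 4.1.** Let $\Omega:=\frac n\gamma L_{\rm reg}$ and
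$$F(x):=\frac n\gamma(L(x)-L(0))=\Phi(y)+\Lambda(q)+\Omega(x).$$

**Lemma 4.2** (Budget).

- Part 1. For every $x$,
$$\sum_ie^{a_i}\phi(y_i-a_i)+\frac\beta{2n}\|q-\mathbf 1_n\|_2^2+\Omega(x)=F(x)+\sum_i(e^{a_i}-1-a_i)\le F(x)+E.\tag{1}$$
- Part 2. If $F(x)\le1$, then $\Phi(y)+\Omega(x)\le C$, and at most $k$ indices have $y_i-a_i<-1/2$.

*Proof.* The equality follows from $\phi(t)-a_i(e^t-1)=e^{a_i}\phi(t-a_i)-(e^{a_i}-1-a_i)$. The inequality follows from $\sum_ia_i^j\le\beta^j$ for $j\ge2$.

Let $F(x)\le1$. All terms on the left of (1) are nonnegative, so $y_i\le C$ for all $i$. Hence $\Phi(y)+\Omega(x)\le1+\beta\max_iq_i\le C$. By Fact A.1, an index with $y_i-a_i<-1/2$ contributes at least $1/12$ to (1), and $12(E+1)\le k$. ∎

## 5 Technique Overview

**The Budget.** By (1), improving on the uniform distribution can earn at most $E$. Driving one token's probability to zero costs at least $\phi(-\infty)=1$. So only $k$ logits can enter the region where $\phi$ is not strongly convex, and when $E<1$ none can go far.

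**Computing a Warm Start.** We guess these logits one at a time and solve a convexified problem after each guess. If all the remaining ones were tiny in the convex solution, that solution would beat the global optimum. This leaves few candidates for the next guess.

**Newton Step.** The Hessian at the warm start can be singular or indefinite, but it is well conditioned on a subspace of codimension at most $k+1$. A penalized Newton iteration leaves an analytic function of at most $k+1$ variables. We minimize its Taylor polynomial of degree $O(\log(1/\epsilon))$.

**Lower Bound.** When $E>1$, the model can afford to discard one of $d$ tokens. We make the $d$ choices produce essentially the same multiset of logits. The target $b$ then breaks the tie by counting orthogonal vectors.

## 6 Properties of Hessian

Let $\psi_i(t):=\phi(t)-a_i(e^t-1)+\frac\beta{2n}(e^t-1)^2$ and $\Psi(z):=\sum_i\psi_i(z_i-\tau(z))$, so that $F(x)=\Psi(Ax)+\Omega(x)$. At a point $x$, define
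$$\nu:=\frac1n\sum_i\psi_i'(y_i)=\frac1n\sum_iq_i\Big(y_i-a_i+\frac\beta n(q_i-1)\Big),$$
$$h_i(t):=\psi_i''(t)-\nu e^t=e^t\Big(1+t-a_i+\frac\beta n(2e^t-1)-\nu\Big).$$

### 6.1 Hessian has Few Bad Directions

**Lemma 6.1.**

- Part 1. We have $\nabla\Psi(Ax)_i=\psi_i'(y_i)-\nu q_i$ and $v^\top\nabla^2\Psi(Ax)v=\sum_ih_i(y_i)(v_i-\langle f(x),v\rangle)^2$.
- Part 2. We have $n\nu\le2F(x)+E$.
- Part 3. If $F(x)\le1$, at most $k$ indices have $h_i(y_i)<1/5$.

### 6.2 Hessian is Positive Definite in Two Regimes

**Lemma 6.2.** Suppose that one of the following holds:

- $\gamma\ge2/3$, with $w$ arbitrary;
- $\gamma\in[0,1]$ and $\lambda\ge25\min\{1,e^{1/\gamma}/n\}$, where $e^{1/0}:=\infty$.

Then $\mathcal S:=\{x:L(x)\le L(0)\}$ is compact. For all $x,x'\in\mathcal S$, we have $\nabla^2L(x)\preceq10Q$ and
$$L(x')\ge L(x)+\langle\nabla L(x),x'-x\rangle+\tfrac1{30}\|x'-x\|_Q^2.\tag{2}$$

## 7 Approximate Newton Method

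Our main theorem places no condition on $w$.

**Theorem 7.1** (Main result). Suppose that

- $\gamma\in(0,1]$ is fixed;
- we are given $M\ge2$ such that $L$ has a global minimizer $x^*$ with $\min_if(x^*)_i\ge e^{-M}/n$.

Then Algorithm 1 returns $\tilde x$ with $L(\tilde x)\le L(x^*)+\epsilon$, with probability $1-\delta$, in time
$$O_\gamma(\mathcal T)\cdot\Big(\min\{d,M\}\cdot\log\frac{nM}{\epsilon\delta}\Big)^{O(e^{1/\gamma})}.$$

The hypothesis on $M$ can be removed as follows.

**Corollary 7.2.** Fix $\gamma\in(0,1]$. With probability $1-\delta$, we can find $\tilde x$ with $L(\tilde x)\le\inf L+\epsilon$ within the following bounds.

- Part 1. If $\gamma>\gamma_*$, then $M=O_\gamma(1)$ is valid for every $w$, and the time is $\widetilde O(\mathcal T)$.
- Part 2. If $\lambda>0$, then $M=O_\gamma(1+(n\lambda)^{-1/2})$ is valid. So the time is $\widetilde O(\mathcal T)$ when $\lambda\ge1/n$.
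- Part 3. If $A,b,w$ are rational with total bit length $s$, the time is $O_\gamma(1)\cdot(s+\log\frac1{\epsilon\delta})^{O(e^{1/\gamma})}$.

In the regimes of Lemma 6.2, a simpler algorithm suffices and all constants are absolute.

**Theorem 7.3.** Under either condition of Lemma 6.2, $L$ has a unique minimizer $x^*$. Let $Q\preceq\widetilde Q\preceq2Q$, $x_0=\mathbf 0_d$ and $x_{t+1}=x_t-\frac1{10}\widetilde Q^{-1}\nabla L(x_t)$. Then
$$\|x_t-x^*\|_Q^2\le15(1-1/300)^t.$$
The matrix $\widetilde Q^{-1}$ is computed once, with probability $1-\delta$, in time $\mathcal T\,\mathrm{polylog}(n/\delta)$. Each iteration costs $O(\mathrm{nnz}(A)+n+d^2)$.

The weights of [SSZ23] satisfy $\lambda\ge25$ and $Q\succeq lI_d$. Their conclusion $\|x_t-x^*\|_2\le\epsilon$ therefore holds after $O(\log(2+1/(\epsilon^2l)))$ iterations, with no warm start and no bound $R$.

For the lower bounds, a *solver* returns $\tilde x$ with $L(\tilde x)\le\inf L+\epsilon$ with probability $2/3$. Let $\ell$ be $\log(n/\epsilon)$ plus the largest bit length of an entry of $A,b,w$.

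Orthogonal Vectors (OV) asks whether two sets of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each set. The OV hypothesis, in its moderate-dimension form [GIKW17], says that no randomized algorithm takes time $N^{2-\Omega(1)}\mathrm{poly}(D)$.

**Theorem 7.4.** Fix $c,\theta\in(0,1)$ and $p\ge1$.

- Part 1. Fix any $\gamma\in(0,\gamma_*)$. A solver for $w=\mathbf 0_n$ with time $O\big(((\mathrm{nnz}(A)+n)d^{1-c}+d^p)\ell^p\big)$ gives an $N^{2-\Omega(1)}\mathrm{poly}(D)$ time algorithm for OV.
- Part 2. Suppose that, for every fixed $\gamma>0$, instances with $\lambda\ge n^{-1-\theta}$ have a solver with time $O_\gamma((n\ell)^p)$. Then $\kappa$-Clique on graphs of size $m$ has a randomized $O_\kappa(m^{p'})$ time algorithm, with $p'$ independent of $\kappa$.

The resulting algorithms run in the same machine model as the solver.

## 8 Conclusion

In the model of [SSZ23], creativity makes training easier. Above $\gamma_*$ it replaces both the ridge and the warm start, and under the OV hypothesis this threshold cannot be lowered.

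The constants and logarithmic powers in Theorem 7.1 are large, so it is a complexity result rather than a practical method. We leave open the endpoint $\gamma=\gamma_*$, and whether the exponent must grow as fast as $e^{1/\gamma}$.

# Appendix

**Roadmap.** Appendix A lists facts about $\phi$. Appendix B analyzes the Hessian. Appendix C computes a warm start, and Appendix D refines it. Appendix E proves the upper bounds, and Appendix F proves the lower bounds.

## A Preliminary

**Fact A.1.** Let $Y\ge0$, and let $C_Y$ denote constants that depend only on $Y$.

- Part 1. The function $\phi$ decreases from $1$ to $0$ on $(-\infty,0]$ and increases to $\infty$ on $[0,\infty)$. Also $\phi(-1/2)>1/12$.
- Part 2. We have $\phi''(t)\ge\phi''(-1/2)>0.3$ for $t\ge-1/2$, and $\phi''(t)\le\phi''(-1/2)$ for $t\le-1/2$.
- Part 3. For $t\le Y$, we have $(e^t-1)^2\le C_Y\phi(t)$.
- Part 4. For $t\le Y$ and complex $v$ with $|v|\le(1+|t|)/2$,
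$$|e^{t+v}-e^t|+|\phi(t+v)-\phi(t)|\le C_Y|v|/(1+|t|).$$

*Proof.* Parts 1 and 2 follow from $\phi'(t)=te^t$ and $\phi''(t)=(1+t)e^t$. In Part 3, the ratio $(e^t-1)^2/\phi(t)$ has finite limits at $0$ and $-\infty$. In Part 4, both derivatives are bounded on the disc by $2(1+|t|)e^{t+(1+|t|)/2}\le C_Y/(1+|t|)$. ∎

## B Hessian

### B.1 Proof of Lemma 6.1

**Proof of Part 1.** Move the logits in direction $v$, and let $\bar v_i:=v_i-\langle f(x),v\rangle$. Then $\dot y_i=\bar v_i$ and $\ddot y_i=-\frac1n\sum_jq_j\bar v_j^2$. Apply the chain rule to $\sum_i\psi_i(y_i)$.

**Proof of Part 2.** We have
$$n\nu=\Phi(y)+\Lambda(q)+\frac\beta{2n}\|q-\mathbf 1_n\|_2^2-\|a\|_1\le2F(x)+E,$$
where the first step uses $\sum_iq_i=n$, and the second uses Definition 4.1 and (1).

**Proof of Part 3.** We may assume $n>k$. Part 2 gives $\nu+\beta/n\le(e^\beta+1)/n\le1/6$. So $y_i-a_i\ge-1/2$ implies $h_i(y_i)\ge e^{-1/2}/3>1/5$. Now apply Part 2 of Lemma 4.2. ∎

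### B.2 Proof of Lemma 6.2

A weighted mean minimizes the weighted squared error, so
$$\sum_iq_i\bar v_i^2\le\|q\|_\infty\|\Pi v\|_2^2.\tag{3}$$

**First regime.** Here $\beta\le1/2$ and $E<0.15<\min\{\phi(-0.7),\phi(0.5)\}$. For $x\in\mathcal S$, (1) gives $y_i-a_i\in[-0.7,0.5]$ and $\Omega(x)\le E$. Since $\Pi Ax=\Pi y$ and $Q\succ0$, the set $\mathcal S$ is compact.

The definition of $\nu$ and Lemma 6.1 give $-0.7\le\nu\le0.075$. Hence, for $t-a_i\in[-0.7,0.5]$,
$$0.1\le h_i(t)\le3.4e^t.$$
Together with (3) and $\|q\|_\infty\le e$, this gives $\nabla^2L(x)\preceq10Q$.

Let $y'$ correspond to $x'\in\mathcal S$. Apply Taylor's theorem to each $\psi_i(t)-\nu e^t$ between $y_i$ and $y_i'$, with $\nu$ taken at $x$. Since $\sum_ie^{y_i}=\sum_ie^{y_i'}$, summing gives
$$\Psi(Ax')\ge\Psi(Ax)+\langle\nabla\Psi(Ax),y'-y\rangle+0.05\|y'-y\|_2^2.$$
The vector $y'-y$ differs from $A(x'-x)$ by a multiple of $\mathbf 1_n$, and $\nabla\Psi\perp\mathbf 1_n$. Multiplying by $\gamma/n$ and adding the ridge gives (2).

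**Second regime.** Entropy is maximal at $x=0$, and $L_{\exp}(0)\le1/2$. Combining this with (1), every $x\in\mathcal S$ satisfies
$$\|WAx\|_2^2\le\min\{1,e^{1/\gamma}/n\}.$$
So $\mathcal S$ lies in the compact convex set $\|Ax\|_2\le0.2$.

On that set, $|y_i|\le0.4$ and $q_i\le1.5$. Thus $|\gamma\nu|\le1.25$ and $|\gamma\psi_i''(y_i)|\le1.4q_i$. By Lemma 6.1 and (3), the Hessian of $L-L_{\rm reg}$ in the logits has norm at most $4/n\le0.16\lambda$. This bound extends to $\gamma=0$ by continuity. Since $A^\top W^2A\preceq Q\preceq1.04A^\top W^2A$, both claims follow. ∎

## C Computing a Warm Start

Appendices C and D assume the hypotheses of Theorem 7.1.

### C.1 Definitions

Write $\xi=(x,t)\in\mathbb R^{d+1}$, $\bar A:=[A,-\mathbf 1_n]$ and $z:=\bar A\xi$. Let
$$\xi^*:=(x^*,\tau(Ax^*)),\qquad y^*:=\bar A\xi^*,\qquad q^*:=\exp(y^*),\qquad I^*:=\{i:y_i^*<-1/2\}.$$
Since $F(x^*)\le0$, Lemma 4.2 gives $|I^*|\le k$ and $\Phi(y^*)+\Omega(x^*)\le B$ for a constant $B=B(\gamma)$. Fix $Y\ge1$ with $\phi(Y)>B$. Then $y^*\in[-M,Y]^n$.

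Let $\tilde\phi$ be the twice continuously differentiable function that equals $\phi$ on $[-1/2,Y]$ and is quadratic on each remaining half-line. Fact A.1 gives $0.3\le\tilde\phi''\le C$, and $\tilde\phi\ge\phi$ on $(-\infty,Y]$.

Let $\zeta>0$ be a small constant, depending only on $\gamma$ and chosen last. **The constants $C$ do not depend on $\zeta$**, while $O_\gamma(\cdot)$ may. Put $\rho_i:=b_i+1/n$ and $S_0:=\{i:\rho_i\ge\zeta\}$, so that $|S_0|\le2/\zeta$.

Choose a grid $\mathcal G\subset[-M,Y]$ such that each $t\in[-M,Y]$ has $|t-g|\le\zeta^2(1+|g|)$ for some $g\in\mathcal G$. We take $O_\gamma(1)$ equally spaced points in $[-1,Y]$ and $O_\gamma(\log M)$ geometrically spaced points below $-1$.

**Definition C.1.** A *node* is a set $S\supseteq S_0$ with $|S\setminus S_0|\le k$, together with guesses $g_i\in\mathcal G$ for $i\in S$. Put $\sigma_i:=1+|g_i|$ on $S$ and $\sigma_i:=1$ elsewhere. Define
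$$\|z\|_\sigma^2:=\sum_i|z_i|^2/\sigma_i^2,\qquad\|\xi\|_S^2=\xi^\top Q_S\xi:=\|z\|_\sigma^2+2\Omega(x),$$
$$J_S(\xi):=\sum_{i\notin S}\tilde\phi(z_i)+\zeta^{-2}\sum_{i\in S}(z_i-g_i)^2/\sigma_i^2+\Omega(x).$$
The node is *correct* if $S\subseteq S_0\cup I^*$ and $|y_i^*-g_i|\le\zeta^2\sigma_i$ for all $i\in S$.

We have $Q_S\succ0$ and $0.3Q_S\preceq\nabla^2J_S\preceq C\zeta^{-2}Q_S$. Let $\xi_S$ minimize $J_S$, and let $z^S:=\bar A\xi_S$.

At a correct node, $\sigma_i$ and $1+|y_i^*|$ are within a factor of $2$ for $i\in S$. Also, the middle term of $J_S(\xi^*)$ is at most $|S|\zeta^2\le C\zeta$.

### C.2 Comparison with the Optimum

**Lemma C.2.** At a correct node, let $V_S:=\sum_{i\notin S}\phi(y_i^*)+\Omega(x^*)$. Then $J_S(\xi)\ge V_S-C\sqrt\zeta$ for all $\xi$.

*Proof.* We may assume $J_S(\xi)\le V_S\le B$. For $i\notin S$, this forces $z_i\le Y$, so $\phi(z_i)\le\tilde\phi(z_i)$. On $S$, Cauchy–Schwarz gives $\sum_{i\in S}|z_i-y_i^*|/\sigma_i\le C\zeta\sqrt{|S|}\le C\sqrt\zeta$. By Part 4 of Fact A.1,
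$$\sum_{i\in S}\big(|\phi(z_i)-\phi(y_i^*)|+|e^{z_i}-q_i^*|\big)\le C\sqrt\zeta.$$
Therefore
$$\Phi(z)+\Omega(x)\le\Phi(y^*)+\Omega(x^*)+J_S(\xi)-V_S+C\sqrt\zeta.\tag{4}$$

In particular $\Phi(z)\le C$, so $\|\exp(z)-q^*\|_2\le C$ by Part 3 of Fact A.1. We have $\rho_i\le2$ and $\sum_{i\notin S}\rho_i^2\le2\zeta$. Treating $S$ and its complement separately gives
$$\sum_i\rho_i|e^{z_i}-q_i^*|\le C\sqrt\zeta.$$
Since $\rho_i\ge1/n$, this implies $|\tau(z)|\le C\sqrt\zeta$.

Now normalize: $y=z-\tau(z)\mathbf 1_n$ and $q=\exp(y)$. Then also $\sum_i\rho_i|q_i-q_i^*|\le C\sqrt\zeta$. On the segment from $q^*$ to $q$ we have $|\partial_i\Lambda|\le C\rho_i$, so $\Lambda(q)\le\Lambda(q^*)+C\sqrt\zeta$. Finally, the identity
$$\Phi(z)=e^{\tau(z)}\Phi(y)+n\phi(\tau(z))$$
gives $\Phi(y)\le\Phi(z)+C\sqrt\zeta$.

Combining these bounds with (4) yields $F(x)\le F(x^*)+J_S(\xi)-V_S+C\sqrt\zeta$. The claim follows because $F(x)\ge F(x^*)$. ∎

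### C.3 Branching

**Lemma C.3.** At a correct node, the following hold.

- Part 1. If $I^*\subseteq S$, then $\|\xi_S-\xi^*\|_S^2\le C\sqrt\zeta$.
- Part 2. If $I^*\not\subseteq S$, then some $i\in I^*\setminus S$ has $|z_i^S|\ge1/(100M)$.
- Part 3. If $I^*\not\subseteq S$, then some $i\in I^*\setminus S$ has leverage score $\max_{\xi\ne0}z_i^2/\|\xi\|_S^2\ge\zeta$.

**Proof of Part 1.** Here $J_S(\xi^*)\le V_S+C\zeta$. Apply Lemma C.2 and strong convexity.

**Proof of Part 2.** Let $P:=I^*\setminus S$, and suppose $|z_i^S|<1/(100M)$ on $P$. The function $J':=J_S-\sum_{i\in P}\tilde\phi(z_i)$ is convex. We have
$$\begin{aligned}J_S(\xi_S)&\le J'(\xi^*)+\sum_{i\in P}\big(\phi(z_i^S)+\phi'(z_i^S)(y_i^*-z_i^S)\big)\\&\le J'(\xi^*)+0.02|P|\\&\le V_S+C\zeta-|P|/12+0.02|P|,\end{aligned}$$
where the first step uses convexity of $J'$ and $\nabla J_S(\xi_S)=0$, the second uses $|y_i^*|\le M$, and the third uses $\phi(y_i^*)>1/12$. As $|P|\ge1$, this contradicts Lemma C.2 for small $\zeta$.

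**Proof of Part 3.** Let $i$ maximize $|y_i^*|$ over $I^*\setminus S$. Indices outside $I^*$ contribute at most $7\Phi(y^*)$ to $\|\xi^*\|_S^2$, and each index in $I^*\cap S$ contributes at most $4$. Hence $\|\xi^*\|_S^2\le C+k(y_i^*)^2\le(4C+k)(y_i^*)^2$. ∎

## D Newton Step

**Lemma D.1.** Consider a correct node with $I^*\subseteq S$. There is $r_0>0$, independent of $\zeta$ and depending only on $\gamma$, such that $\Psi$ is holomorphic and bounded by $C$ on the complex ball $\|z-y^*\|_\sigma\le r_0$.

*Proof.* For complex $v$ with $\|v\|_\sigma\le1/4$, Part 4 of Fact A.1 gives
$$\|\exp(y^*+v)-q^*\|_2\le C\|v\|_\sigma.\tag{5}$$
So $\frac1n\sum_ie^{y_i^*+v_i}$ is within $C\|v\|_\sigma/\sqrt n$ of $1$. For small $r_0$, the principal logarithm defines $\tau(y^*+v)$ holomorphically, and $v':=v-\tau(y^*+v)\mathbf 1_n$ satisfies $\|v'\|_\sigma\le Cr_0\le1/4$.

Applying (5) to $v'$ and using $\|q^*-\mathbf 1_n\|_2\le C$ bounds $|\Lambda(\exp(y^*+v'))|$. For the at most $k$ indices in $I^*$, Fact A.1 gives $|\phi(y_i^*+v_i')|\le C$.

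For $i\notin I^*$, both $|y_i^*|$ and $\sigma_i$ are at most $C$. Since $\phi(t)/t^2$ is entire, $|\phi(y_i^*+v_i')|\le C((y_i^*)^2+|v_i'|^2/\sigma_i^2)$. These terms sum to at most $C$. ∎

**Lemma D.2.** There is $r>0$, independent of $\zeta$ and depending only on $\gamma$, with the following property. Suppose we are given

- a correct node with $I^*\subseteq S$;
- a matrix $\widetilde Q$ with $Q_S\preceq\widetilde Q\preceq2Q_S$;
- a real point $\hat\xi=(\hat x,\hat t)$ with $\|\hat\xi-\xi^*\|_S\le r$.

Then we can find $x$ with $F(x)\le F(x^*)+\epsilon$ in time $O_\gamma(\mathcal T)\log^{O(k)}(1/\epsilon)$.

*Proof.* Let $\mathcal F(\xi):=\Psi(\bar A\xi)+\Omega(x)$. On real points it equals $F(x)$, so $\nabla\mathcal F(\xi^*)=0$. By Lemma D.1 and Cauchy's estimates, the first three derivatives of $\Psi$ have multilinear $\sigma$-norm at most $C$ on the ball of radius $r_0/2$. These estimates do not depend on $n$. In particular, $F(\hat x)\le1$ for small $r$.

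**Step 1: a low-rank correction.** Let $\mathcal V$ consist of the vectors $v$ that satisfy $\langle f(\hat x),v\rangle=0$ and vanish wherever $h_i(y_i)<1/5$ at $\hat x$. By Lemma 6.1, $\mathcal V$ has codimension $k'\le k+1$, and $H:=\nabla^2\Psi(\bar A\hat\xi)$ satisfies $v^\top Hv\ge\|v\|_\sigma^2/5$ on $\mathcal V$.

Split any $v$ $\sigma$-orthogonally as $v_1+v_2$ with $v_1\in\mathcal V$. Let $Uv\in\mathbb R^{k'}$ be the coordinates of $v_2$ in a $\sigma$-orthonormal basis of the complement. The matrix $U$ is computable in $O_\gamma(n)$ time. For a constant $C_1$,
$$v^\top Hv\ge\tfrac15\|v_1\|_\sigma^2-2C\|v_1\|_\sigma\|v_2\|_\sigma-C\|v_2\|_\sigma^2\ge\tfrac1{10}\|v\|_\sigma^2-C_1\|Uv\|_2^2.$$
So $H_0:=\nabla^2\mathcal F(\hat\xi)+C_1\bar A^\top U^\top U\bar A$ lies between $\widetilde Q/20$ and $C_2\widetilde Q$, for a constant $C_2$.

**Step 2: a contraction.** For $s\in\mathbb C^{k'}$, define the approximate Newton map
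$$\Gamma_s(\xi):=\xi-C_2^{-1}\widetilde Q^{-1}\Big(\nabla\mathcal F(\xi)+C_1\bar A^\top U^\top\big(U\bar A(\xi-\hat\xi)-s\big)\Big).$$
Its derivative at $\hat\xi$ is $I-C_2^{-1}\widetilde Q^{-1}H_0$, which has $\widetilde Q$-norm at most $1-1/(20C_2)$. By the third derivative bound, $\Gamma_s$ is $(1-1/(40C_2))$-Lipschitz on a complex $\widetilde Q$-ball $\mathcal B$ of constant radius about $\xi^*$. We take $r$ small enough that $\hat\xi\in\mathcal B$.

Let $s^*:=U\bar A(\xi^*-\hat\xi)$. Then $\|s^*\|_2\le r$ and $\|\Gamma_s(\xi^*)-\xi^*\|_{\widetilde Q}\le C\|s-s^*\|_2$. So there is a constant $r_1>0$ such that, if $r\le r_1/\sqrt{k+1}$, then $\Gamma_s$ maps $\mathcal B$ into itself whenever $\|s\|_2\le2r_1$.

Consequently, for every $N$, the function $G(s):=\mathcal F(\Gamma_s^N(\hat\xi))$ is holomorphic and bounded by $C$ on $\|s\|_2\le2r_1$. Since $\Gamma_{s^*}$ fixes $\xi^*$, a large enough $N=O_\gamma(\log(1/\epsilon))$ gives $G(s^*)\le F(x^*)+\epsilon$.

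**Step 3: a polynomial problem.** Let $G_N$ be the Taylor polynomial of $G$ at $0$ of total degree $N$. Cauchy's estimate on complex lines through $0$ gives $|G-G_N|\le C2^{-N}\le\epsilon$ on $\|s\|_2\le r_1$.

We compute $G_N$ exactly by running the $N$ iterations on power series in $s$ truncated at degree $N$. Each scalar operation, including $\exp$ and $\log$, then costs $N^{O(k)}$.

The real cube $\|s\|_\infty\le r_1/\sqrt{k+1}$ contains $s^*$. Using Lemma 3.2, bisect on $\vartheta\in[-C,C]$ to find, within $\epsilon$, the least $\vartheta$ for which $G_N\le\vartheta$ is feasible on the cube. Then bisect each coordinate to find a point $s$ of the cube within distance $\epsilon$ of a feasible point. This takes $O_\gamma(\log(1/\epsilon))$ calls.

Since $G$ is $C$-Lipschitz on the cube, $G(s)\le F(x^*)+C\epsilon$. Output the $x$-part of $\Gamma_s^N(\hat\xi)$, and rescale $\epsilon$. ∎

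## E Main Result

**Algorithm 1.**

1. Create a root for every node with $S=S_0$ and at most $k$ guesses below $-1$.
2. At each node:
   - Compute $\widetilde Q$ with $Q_S\preceq\widetilde Q\preceq2Q_S$ by Lemma 3.1.
   - Compute $\hat\xi$ with $\|\hat\xi-\xi_S\|_S\le\min\{\zeta,1/(400M)\}$ by gradient descent on $J_S$, preconditioned by $\widetilde Q$.
   - Run the procedure of Lemma D.2 within its time bound, and record any output.
   - If $M\le d$, call $i\notin S$ a *candidate* when $|(\bar A\hat\xi)_i|\ge1/(200M)$. If $M>d$, call it a candidate when its leverage score is at least $\zeta$.
   - If $|S\setminus S_0|<k$, create a child with set $S\cup\{i\}$ for each candidate $i$ and each $g_i\in\mathcal G$.
3. Return the recorded point with the smallest loss.

### E.1 Proof of Theorem 7.1

**Correctness.** Some root is correct, because $|I^*|\le k$. By Lemma C.3, every correct node with $I^*\not\subseteq S$ has a correct child. So the tree contains a correct node with $I^*\subseteq S$. There $\|\hat\xi-\xi^*\|_S\le C\zeta^{1/4}\le r$ for small $\zeta$, and Lemma D.2 applies. Error $\epsilon$ in $F$ gives error at most $\epsilon$ in $L$.

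**Running time.** At every node, $0\le J_S(\xi_S)\le J_S(0)\le\zeta^{-2}|S|$. So gradient descent from $0$ takes $O_\gamma(\log M)$ steps.

The same bound gives $\sum_{i\notin S}(z_i^S)^2=O_\gamma(1)$. Under the first candidate rule, each candidate has $|z_i^S|\ge1/(400M)$, so there are $O_\gamma(M^2)$ of them. Under the second rule, the leverage scores sum to at most $d+1$. So there are $O_\gamma(d)$ candidates, and they can be computed exactly in $O(nd^2)$ time.

There are $O_\gamma(\log^kM)$ roots, and the depth is at most $k$. Hence there are $O_\gamma((\min\{d,M\}\log M)^{2k})$ nodes. We divide $\delta$ among them and use $k=O(e^{1/\gamma})$. ∎

### E.2 Proof of Corollary 7.2

**Proof of Part 1.** If $F(x)\le0$, then (1) gives $\phi(y_i-a_i)\le E<1$ and $\Omega(x)\le E$. So $\|y\|_\infty\le C$. Since $Q\succ0$, this sublevel set is compact. A minimizer therefore exists, and $M=O_\gamma(1)$ is valid.

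**Proof of Part 2.** If $F(x)\le0$, then (1) gives $\|Ax\|_2^2\le2\gamma E/(n\lambda)$. So a minimizer exists, and $\|y\|_\infty\le2\|Ax\|_2$ gives the bound on $M$.

**Proof of Part 3.** Take $x$ with $L(x)\le\min\{L(0),\inf L+\epsilon\}$, and let $\Delta:=2\log(4n/\epsilon)$. Consider the polyhedron of points $\xi'=(x',t')$ such that

- $WAx'=WAx$;
- $(\bar A\xi')_i=y_i$ whenever $y_i\ge-\Delta$;
- $(\bar A\xi')_i\le-\Delta$ for all other $i$.

It is nonempty, its constraint matrix is rational, and its right-hand sides are at most $\Delta$ in absolute value. By Cramer's rule on a minimal face, it contains a point of norm at most $2^{\mathrm{poly}(s)}\Delta$.

At that point, $\|f(x')-f(x)\|_1\le2e^{-\Delta}$. Cauchy–Schwarz gives $|u\log u-v\log v|\le\sqrt{|u-v|}$ on $[0,1]$, so $L(x')\le L(x)+\epsilon$.

Add $\lambda':=\epsilon\,2^{-\mathrm{poly}(s)}\Delta^{-2}$ to every $w_i^2$. This does not decrease the loss anywhere, and it raises $L(x')$ by at most $\epsilon$. Apply Part 2 and Theorem 7.1 with $\min\{d,M\}\le d$, and rescale $\epsilon$. ∎

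### E.3 Proof of Theorem 7.3

Compactness of $\mathcal S$ and (2) give a unique minimizer. Let $x_t\in\mathcal S$ and $e_t:=\nabla L(x_t)^\top\widetilde Q^{-1}\nabla L(x_t)$, and suppose $e_t>0$. As long as the segment towards $x_{t+1}$ stays in $\mathcal S$, the Hessian bound gives
$$L(x_t+s(x_{t+1}-x_t))\le L(x_t)-(s-s^2/2)e_t/10.$$
So the loss cannot return to the level $L(x_t)$ for $0<s\le1$. Hence $x_{t+1}\in\mathcal S$ and $L(x_{t+1})\le L(x_t)-e_t/20$.

By (2), $L(x_t)-L(x^*)\le15e_t$. The gap therefore shrinks by the factor $1-1/300$ in each step, and it starts at no more than $1/2$. Applying (2) at $x^*$ gives the distance bound.

Finally, $x^\top Qx=\min_t\frac1n\|Ax-t\mathbf 1_n\|_2^2+\|WAx\|_2^2$. To obtain $\widetilde Q$, apply Lemma 3.1 to this quadratic form in $(x,t)$ and take the Schur complement. ∎

## F Lower Bounds

### F.1 Selecting Tokens

Fix $\gamma$ and an integer $1\le K<E$. Split the coordinates of $x\in\mathbb R^m$ into $K$ groups. Restrict $x$ to a subspace $V$ on which all groups have the same sum, denoted $x_0$. A *selector instance* has weights $w_i^2\le1/(nmM^2)$, where $M\ge m^2$, and the following logits:

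- one *target* logit $x_0$, with $b_0\ge1-1/n$;
- $m$ *selector* logits $-Mx_j$, with $b$-entry $0$;
- any number of *gadget* logits, which are linear forms with coefficients in $[-1/n,1/n]$;
- at least $n/2$ zero logits, with $b$-entry $0$.

A basis of $V$ turns these forms into a matrix $A$ of full column rank. A *transversal* is a $0/1$ vector with exactly one $1$ in each group. Asymptotics below are as $m\to\infty$.

**Lemma F.1.** Suppose that $V$ contains a transversal, and that $x\in V$ has $L(x)\le\inf L+n^{-2}$. Then there is a transversal $\chi$ with $\|x-\beta\chi\|_1=o(1)$, and $|x_j|\le1/M$ outside the support of $\chi$.

*Proof.* First consider $\beta$ times a transversal in $V$. There the target logit is $\beta$, $K$ selectors equal $-M\beta$, and all other logits are $O(1/n)$. So $\tau=O(1/n)$, and the left side of (1) is $K+o(1)$. Hence at $x$ it is at most $K+o(1)$.

The zero logits then give $\frac n2\phi(-\tau)\le K+o(1)$, so $\tau=o(1)$ at $x$. Since $e^\beta\phi(-\beta)=E>K$, the target term forces $x_0\ge c_0$ for a constant $c_0>0$.

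Each group therefore has a coordinate of size at least $c_0/m$. Its selector logit is at most $-c_0m$ and contributes $1-o(1)$ to (1). So all the remaining terms sum to $o(1)$. This gives $x_0=\beta+o(1)$, and $|Mx_j|=o(1)$ for every other coordinate. The claim follows since $m/M=o(1)$. ∎

### F.2 Proof of Theorem 7.4, Part 1

Let $\mathcal U$ be the first set of the OV instance. Split the second set into blocks of size $m:=\lceil N^{1/(p+2)}\rceil$, repeating vectors if necessary. Consider one block $v_1,\dots,v_m$. Since $\gamma<\gamma_*$, we may take $K=1$ and $V=\mathbb R^m$.

**A permutation.** For $u,v\in\{0,1\}^D$, let $s_t:=\sum_{r\le t}u_rv_r$, and define
$$\pi_0(u,v):=s_D,\qquad\pi_t(u,v):=s_{t-1}+(D-t+1)(1-u_tv_t)\quad(1\le t\le D).$$
Each $\pi_t$ is affine in $v$. The indices with $u_tv_t=1$ receive the values $0,\dots,s_D-1$. Those with $u_tv_t=0$ receive $D,D-1,\dots,s_D+1$. So $(\pi_0,\dots,\pi_D)$ is always a permutation of $(0,\dots,D)$.

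**The gadget.** Expand
$$\prod_{t=1}^D(X^tZ-1)=\sum_{\alpha=0}^{D^2}\sum_{l=0}^Dc_{\alpha,l}X^\alpha Z^l,\qquad|c_{\alpha,l}|\le2^D.$$
Create one gadget row $i$ for each tuple $(u,\alpha,l,t)$ with $u\in\mathcal U$ and $0\le t\le D$. Let $n=O(ND^4)$ be twice the total number of target, selector and gadget rows. Row $i$ has logit $n^{-2}\sum_jH_{ij}x_j$, where
$$H_{ij}:=\alpha-l\,\pi_t(u,v_j),\qquad b_i:=\mu\big(2^D+c_{\alpha,l}\mathbf 1[t=0]\big),\qquad\mu:=2^{-D-1}n^{-2}.$$
Set $b_0:=1-1/n$, $w:=\mathbf 0_n$ and $M:=1/\epsilon:=n^{3D+5}$. Then $b\ge0$, $\|b\|_1\le1$ and $|H_{ij}|\le D^2\le n$, so this is a selector instance.

All columns of $H$ have the same multiset of entries. Let $n_j$ be the number of $u\in\mathcal U$ orthogonal to $v_j$. Substituting $X=e^\eta$ and $Z=e^{-\eta\langle u,v_j\rangle}$ gives, for every $\eta$,
$$\sum_{i\text{ gadget}}b_ie^{\eta H_{ij}}=g(\eta)+\mu\,n_j\prod_{t=1}^D(e^{\eta t}-1),\tag{6}$$
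where $g$ does not depend on $j$.

**Decoding.** Let $x$ satisfy $L(x)\le\inf L+\epsilon$, and let $j$ be its largest coordinate. By Lemma F.1, all other coordinates are at most $1/M$ in absolute value. Also $\eta:=n^{-2}x_j\ge n^{-2}$, because $\beta>1$.

Suppose $n_j=0<n_{j'}$ for some $j'$, and obtain $x'$ from $x$ by swapping coordinates $j$ and $j'$. Replace the gadget logits of $x$ and $x'$ by $\eta H_{*,j}$ and $\eta H_{*,j'}$ respectively. Each logit changes by at most $1/M$. The gradient of the loss in the logits has $\ell_1$ norm at most $2\log n+2$, so each loss changes by $O(\log n/M)$.

The two modified logit vectors are permutations of each other. They have the same entropy, the same $\|f\|_2$, and the same normalizer, which is $O(n)$. They also agree on the target row. So their losses differ only through (6), and
$$L(x)-L(x')\ge\frac{\mu\eta^D}{Cn}-O\Big(\frac{\log n}M\Big)\ge\frac{n^{-3D-4}}C-O(n^{-3D-5}\log n)>\epsilon.$$
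This is a contradiction. Thus, if any vector in the block has an orthogonal partner, then $v_j$ has one. We check this in $O(ND)$ time.

**Sparsity and time.** Column $j$ of $H$ depends linearly on $(1,v_j)$. Choose a basis among these vectors, of size at most $D+1$. From each other column of $A$, subtract the corresponding combination of basis columns.

This invertible change of variables leaves the gadget rows supported on at most $D+1$ columns. So $\mathrm{nnz}(A)\le n(D+1)+m(m+1)$, $d=m$ and $\ell=\mathrm{poly}(D,\log N)$. Writing down the instance and transforming the answer back take $(N+m^2)\,\mathrm{poly}(D,\log N)$ time.

Each block therefore costs $Nm^{1-c}\,\mathrm{poly}(D,\log N)$. The total is $N^2m^{-c}\,\mathrm{poly}(D,\log N)$. ∎

### F.3 Proof of Theorem 7.4, Part 2

By the standard reduction [FHRV09], we may assume that the graph is $\kappa$-partite with $\kappa\ge3$, and that we seek a clique with one vertex in each part. Let $m$ be the number of edges. Use one variable per edge and one group per pair of parts, so that $K=\binom\kappa2$. Choose $\gamma$ with $E>K$.

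Define $V$ by equality of the group sums and by the following equations. For each vertex, the variables on its edges into any two other parts have equal sums. All coefficients lie in $\{0,\pm1\}$, and the transversals in $V$ are exactly the cliques.

Take $M=m^2$, $n=\lceil(4m^5)^{1/\theta}\rceil$, $b_0=1$ and no gadget rows. Let each $w_i$ be a power of two with $n^{-1-\theta}\le w_i^2\le1/(nm^5)$. Run the solver with $\epsilon=n^{-2}$.

If a clique exists, Lemma F.1 shows that the largest coordinate in each group gives a transversal $\chi$ with $\|x-\beta\chi\|_1=o(1)$. Each defining form of $V$ takes an integer value of size $o(1)$ at $\chi$. So $\chi\in V$, and we have found a clique. The total time is $O_\kappa(m^{O(p/\theta)})$. ∎
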